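\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\spt}{spt}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ch}{\mathcal{C}}

\begin{document}

\begin{frontmatter}

\title{A direct proof of equilibrium existence for generalized abstract economies and systems of vector quasi-equilibrium problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We first give a short proof of Patriche's equilibrium theorem for generalized abstract economies with upper semicontinuous constraints. In locally convex spaces, the case covered by the original argument, the proof takes less than a page and rests on Brouwer's theorem. It allows any set of agents and needs no perfect normality. We then deduce the existence of solutions for systems of vector quasi-equilibrium problems. Finally, since the equilibrium theorem was stated for arbitrary topological vector spaces, we prove it in that generality by a separate argument with chains modulo $2$.
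\end{abstract}

\end{frontmatter}

\section{Introduction}

A system of vector quasi-equilibrium problems can be read as an economy in which each agent prefers the actions that violate the required inclusion. Lin, Chen and Ansari \cite{lca} obtained existence results in this way from the generalized abstract economies of Kim and Tan \cite{kt}. Patriche \cite{pat} extended the method to constraints which are only upper semicontinuous. The central result of that extension is the equilibrium theorem \cite[Theorem 5]{pat}, which is applied to systems in \cite[Theorem 8]{pat}. These are the second theorem of Section 3 and the first theorem of Section 4 of the 2013 preprint, and they are the two results treated here.

The proof in \cite{pat} uses Tulcea's approximation theorem \cite{tul}, in the form given by Ding and Yuan \cite{dy}, to enlarge the constraints to correspondences with open graphs. It then solves each approximating economy by a theorem of Lin, Yu, Ansari and Lai \cite{lyal} and passes to the limit.

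We show that both tools can be dispensed with. At every state we choose one feasible action, and we take it to be a preferred one where this matters. We average the choices with a partition of unity, as Browder does \cite{bro}, and take a limit, as Kakutani does \cite{kak}. The same average is a convex combination of preferred actions and an approximate fixed point of the constraints, and this gives the theorem.

Tulcea's theorem, as quoted in \cite{pat}, requires local convexity, but the statement of \cite[Theorem 5]{pat} does not assume it. With one agent, empty preferences and a single-valued constraint, that statement contains Schauder's conjecture for metrizable compact convex sets, whose solution is due to Cauty \cite{c1,c2}. Our short proof replaces the original one wherever the latter applies. We also prove the remaining case, without using Cauty's results. That part is longer, and a reader interested in locally convex spaces can omit it.

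Section 2 fixes the notation. Section 3 contains the short proof, and Section 4 the application to systems. Section 5 removes local convexity.

\section{Preliminaries and notation}

Vector spaces are real, and topological vector spaces need not be Hausdorff. We write $\co B$ for the convex hull of $B$. A \emph{polytope} is the convex hull of a finite set. It always carries its Euclidean topology, for which its inclusion in the ambient topological vector space is continuous. By Brouwer's theorem, a continuous self-map of a nonempty polytope has a fixed point.

Let $X,Y$ be subsets of topological vector spaces and let $T:X\to 2^Y$ be a correspondence. It is \emph{upper semicontinuous} if $\{x:T(x)\subset O\}$ is open for every open $O\subset Y$. It has \emph{open lower sections} if every set $T^{-1}(y)=\{x:y\in T(x)\}$ is open. When $X=Y$, we put $\Fix T=\{x:x\in T(x)\}$.

Topological vector spaces are regular, so an upper semicontinuous correspondence with closed values has a closed graph. It therefore equals the correspondence $\overline T$ of \cite{pat}, which is obtained by closing the graph. Conversely, if $Y$ is compact, a closed graph implies upper semicontinuity.

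Now let $X$ be convex, let $Y$ be a topological vector space and let $C\subset Y$ be a closed convex cone. We call $T$ \emph{lower $(-C)$-continuous} if, for every $x_0$ and every neighbourhood $V$ of $0$ in $Y$, we have $T(x_0)\subset T(x)+V+C$ for all $x$ near $x_0$. We call $T$ \emph{properly $C$-quasiconvex} if, whenever $x$ lies on a segment $[x_1,x_2]\subset X$, at least one of $T(x_1)$, $T(x_2)$ is contained in $T(x)+C$.

\section{Equilibrium existence for generalized abstract economies}

Let $I$ be any set of agents, let $X_i$ be the set of actions of agent $i$, and put $X=\prod_{i\in I}X_i$.

\begin{definition}[\cite{kt}]
A \emph{generalized abstract economy} $\Gamma=(X_i,A_i,F_i,P_i)_{i\in I}$ is given by constraints $A_i:X\to2^{X_i}$, fuzzy constraints $F_i:X\to2^{X_i}$ and preferences $P_i:X\times X\to2^{X_i}$. A pair $(x,y)\in X\times X$ is an \emph{equilibrium} if
\[
x_i\in A_i(x),\qquad y_i\in F_i(x),\qquad A_i(x)\cap P_i(x,y)=\emptyset
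\qquad(i\in I).
\]
\end{definition}

We begin with the averaging argument.

\begin{theorem}\label{fix}
Let $Z$ be a nonempty compact convex subset of a topological vector space $E$. Let $\Phi:Z\to2^Z$ have a closed graph and convex values, let $Q:Z\to2^Z$ have open lower sections, and suppose that $\Phi(z)\cap Q(z)\ne\emptyset$ for all $z$. Then every open subset of $Z$ containing $\Fix\Phi$ contains a point $z$ with $z\in\co Q(z)$.
\end{theorem}

\begin{proof}[Proof for locally convex $E$]
For each $w\in Z$ choose $a(w)\in\Phi(w)\cap Q(w)$. Let $V$ be an open symmetric neighbourhood of $0$. The set $N_w=(w+V)\cap Q^{-1}(a(w))$ is an open neighbourhood of $w$ in $Z$, so finitely many sets $N_{w_1},\dots,N_{w_n}$ cover $Z$. Take a subordinate partition of unity $(\varphi_k)$ on the polytope $\co\{a(w_1),\dots,a(w_n)\}$. Brouwer's theorem gives a point
\[
z_V=\sum_k\varphi_k(z_V)\,a(w_k).
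\]
Only indices with $z_V\in N_{w_k}$ contribute. Hence
\[
z_V\in\co Q(z_V)\qquad\text{and}\qquad z_V\in\co\Phi\bigl((z_V+V)\cap Z\bigr).
\]
As $V$ shrinks, a subnet of $(z_V)$ converges to some $z^*\in Z$. Let $W$ be a convex neighbourhood of $0$. By upper semicontinuity, the convex set $\Phi(z^*)+W$ eventually contains $\Phi((z_V+V)\cap Z)$ along this subnet, and so it contains $z_V$. Since $W$ is arbitrary and $\Phi(z^*)$ is closed, $z^*\in\Fix\Phi$. The given open set therefore contains some $z_V$.
\end{proof}

The proof for general $E$ is in Section 5. It is needed below only when some $E_i$ is not locally convex.

\begin{theorem}\label{main}
Let $\Gamma$ be a generalized abstract economy such that, for each $i\in I$:
\begin{itemize}
\item[(i)] $X_i$ is a nonempty compact convex subset of a topological vector space $E_i$;
\item[(ii)] $A_i$ and $F_i$ are upper semicontinuous with nonempty closed convex values;
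\item[(iii)] $P_i$ has open lower sections, and $x_i\notin\co P_i(x,y)$ for all $(x,y)$;
\item[(iv)] $U_i=\{(x,y):A_i(x)\cap P_i(x,y)\ne\emptyset\}$ is open.
\end{itemize}
Then $\Gamma$ has an equilibrium.
\end{theorem}

\begin{proof}
On $Z=X\times X$ put $\Phi(x,y)=\prod_iA_i(x)\times\prod_iF_i(x)$. This correspondence has a closed graph and convex values, and $\Fix\Phi$ is compact. Suppose there is no equilibrium. Then each point of $\Fix\Phi$ lies in some $U_i$ and has a closed neighbourhood inside it. So there are finitely many closed sets $D_k\subset U_{i_k}$ whose interiors cover $\Fix\Phi$. Define
\[
Q(z)=\{(u,v)\in Z:\ u_{i_k}\in P_{i_k}(z)\text{ for every }k\text{ with }z\in D_k\}.
\]
The lower sections $Q^{-1}(u,v)=\bigcap_k\bigl((Z\setminus D_k)\cup P_{i_k}^{-1}(u_{i_k})\bigr)$ are open. Also $Q(z)$ meets $\Phi(z)$, because $D_k\subset U_{i_k}$ and the coordinates can be chosen independently. Theorem \ref{fix} gives a point $z=(x,y)$ in some $D_k$ with $z\in\co Q(z)$. Then $x_{i_k}\in\co P_{i_k}(x,y)$, contrary to (iii).
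\end{proof}

\begin{remark}
Theorem \ref{main} contains \cite[Theorem 5]{pat}, where in addition $I$ is finite, $X$ is perfectly normal and each $X_i$ has property $(K)$.
\end{remark}

\section{Systems of vector quasi-equilibrium problems with upper semicontinuous constraints}

For each $i\in I$, let $C_i$ be a closed convex cone in a topological vector space $Y_i$, and let $f_i:X\times X\times X_i\to2^{Y_i}$. A solution of the system SGVQEP(I) of \cite{pat} is a pair $(x,y)\in X\times X$ such that, for every $i$,
\[
x_i\in\overline{A_i}(x),\qquad y_i\in\overline{F_i}(x),\qquad
f_i(x,y,u)\subset C_i\ \text{ for all }u\in A_i(x).
\]

\begin{theorem}\label{sys}
Assume (i) and (ii) of Theorem \ref{main} and, for each $i\in I$:
\begin{itemize}
\item[(a)] $f_i(x,y,x_i)\subset C_i$ for all $x,y$;
\item[(b)] $f_i(\cdot,\cdot,u)$ is lower $(-C_i)$-continuous for all $u$;
\item[(c)] $f_i(x,y,\cdot)$ is properly $C_i$-quasiconvex for all $x,y$;
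\item[(d)] $\{(x,y):f_i(x,y,u)\not\subset C_i\text{ for some }u\in A_i(x)\}$ is open.
\end{itemize}
Then SGVQEP(I) has a solution.
\end{theorem}

\begin{proof}
As in \cite{pat}, put $P_i(z)=\{u\in X_i:f_i(z,u)\not\subset C_i\}$ for $z=(x,y)$. If $u\in[u_1,u_2]$ and $f_i(z,u)\subset C_i$, then (c) gives $f_i(z,u_j)\subset C_i+C_i\subset C_i$ for $j=1$ or $j=2$. Thus $P_i(z)$ is convex, and $x_i\notin\co P_i(z)$ by (a).

If $z_0$ lies in the closure of $\{z:f_i(z,u)\subset C_i\}$, then (b) gives $f_i(z_0,u)\subset C_i+V$ for every neighbourhood $V$ of $0$, and so $f_i(z_0,u)\subset C_i$. Thus $P_i$ has open lower sections. The set in (d) is $U_i$, so Theorem \ref{main} provides an equilibrium. It is a solution of the system.
\end{proof}

\begin{remark}
Theorem \ref{sys} contains \cite[Theorem 8]{pat}, with the openness hypothesis in the form used in its proof. The statement in the preprint has $\subseteq$ where (d) has $\not\subset$. The next example shows that this misprint has to be corrected.
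\end{remark}

\begin{example}
Take one agent, $X=[-1,1]$, $C=[0,\infty)$, $F(x)=X$ and $f(x,y,u)=\{(u-x)/2\}$. Let $A(x)=\{1\}$ for $x<1$, and $A(1)=X$. All hypotheses except (d) hold. The set with $\subseteq$ in place of $\not\subset$ is all of $X\times X$, as $u=1$ shows. But the only fixed point of $A$ is $1$, and $f(1,y,-1)=\{-1\}$, so there is no solution.
\end{example}

\section{Equilibrium existence without local convexity}

We now prove Theorem \ref{fix} for arbitrary $E$. The obstacle is that a convex combination of many small vectors need not be small. We therefore average only up to a dimension fixed in advance, and use midpoints in higher dimensions. The idea of replacing continuous approximations by chain maps, and concluding with a trace, is Cauty's \cite{c1,c2}.

\subsection{Filling cycles by midpoints}

We use polyhedral chains modulo $2$ (see \cite{fle}). A \emph{$q$-chain} in a polytope is a finite sum over $\mathbb Z/2$ of $q$-dimensional polytopes contained in it, called cells. A cell is identified with the sum of the pieces of any subdivision. Every chain $c$ is a sum of nonoverlapping cells, whose union is its support $\spt c$. Finitely many chains are always simplicial in a common triangulation.

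The boundary $\partial$ of a cell is the sum of its facets. Affine maps act on chains and commute with $\partial$, a cell being sent to $0$ if its dimension drops. The Leibniz rule holds for products. It also holds for joins of chains in disjoint faces of a simplex, provided the boundary of a point is read as the empty cell.

We write $\Ch(\T)$ for the chain complex modulo $2$ of a simplicial complex $\T$. All our chain maps are required to send each vertex to a single point. We use two classical facts \cite{spa}, for a triangulation $\T$ of a nonempty polytope $\Pi$.

\emph{Simplicial approximation.} If $h$ maps a triangulated polytope continuously to $\Pi$, then on some subdivision there is a simplicial map $h'$ to $\T$ such that $h'(p)$ always lies in the smallest simplex containing $h(p)$.

\emph{Hopf's trace formula.} The traces of a chain map $\psi:\Ch(\T)\to\Ch(\T)$ add up to $1$ modulo $2$. In particular, some simplex $\sigma$ occurs in $\psi(\sigma)$.

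The next lemma fills a cycle by pairing points which have the same image under a generic map. This idea appears in Akopyan, Karasev and Volovikov \cite[Section 3]{akv}, who follow Gromov. We carry it out by halving symmetric cycles, as in Smith theory.

\begin{lemma}\label{fill}
Let $d$ be a totally bounded pseudometric on a convex set $\Lambda$. Suppose that $d$ is continuous on every polytope in $\Lambda$ and that $d(\frac{x+y}2,x)\le d(x,y)$. For each $\theta>0$ there is $m\ge1$ with the following property. Every cycle $c$ of dimension $n\ge m$ in a polytope $\Delta\subset\Lambda$ bounds a chain in $\Delta$ supported within distance $\theta$ of $\spt c$.
\end{lemma}

\begin{proof}
Cover $\Lambda$ by open balls of radius $\theta/4$ with centres $p_1,\dots,p_{m-1}$. This defines $m$. Given $c\neq0$, triangulate $K=\spt c$ so finely that each $d(\cdot,p_k)$ differs from its piecewise affine interpolant by less than $\theta/4$. Put $\iota(x,y)=(y,x)$ and $M(x,y)=\frac{x+y}2$.

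Consider a chain $e=\iota e$ supported in $K\times K$, with no cell contained in the diagonal. Subdivide it so that each cell lies in a product of two simplices. Let $\ell:K\to\mathbb R$ be affine on simplices. If its vector of vertex values avoids finitely many hyperplanes, then $\ell(x)-\ell(y)$ vanishes identically on no cell of $e$. For such a \emph{generic} $\ell$, the part $b$ of $e$ on which $\ell(x)\ge\ell(y)$ satisfies
\begin{equation}\label{half}
e=b+\iota b.
\end{equation}

Start with the symmetric cycle $c_0=c\times c$. For $k=1,\dots,n$, split $c_{k-1}=b_k+\iota b_k$ by a generic $\ell_k$, and put $c_k=\partial b_k$. The splitting is possible because $c_{k-1}$ has dimension $2n-k+1$, while the diagonal of $K$ has dimension $n$. Since $\partial b_k=\iota\partial b_k$, the cycle $c_k$ is symmetric and
\[
\spt c_k\subset\spt c_{k-1}\cap\{\ell_k(x)=\ell_k(y)\}.
\]
For $k<m$ we choose $\ell_k$ with $|\ell_k-d(\cdot,p_k)|<\theta/4$ on $K$.

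Let $x$ be interior to an $n$-simplex of $K$. Near $(x,x)$, the chain $c_k$ is a single flat of dimension $2n-k$ containing the diagonal. Indeed, this holds for $c_0$, and each step cuts the flat by a hyperplane containing the diagonal. Consequently $c_n$ is the diagonal copy of $c$ plus a symmetric chain with no cell in the diagonal. By \eqref{half} and $M\iota=M$, the map $M$ sends the second summand to $0$. Hence $c=Mc_n=\partial(Mb_n)$.

Finally, let $(x,y)\in\spt b_n\subset\spt c_{n-1}$. Choose $k<m$ with $d(x,p_k)<\theta/4$. Since $\ell_k(x)=\ell_k(y)$, we have $d(y,p_k)<3\theta/4$. Therefore $d(M(x,y),x)\le d(x,y)<\theta$.
\end{proof}

\subsection{The fixed point theorem in arbitrary topological vector spaces}

Let $Z,\Phi,Q$ be as in Theorem \ref{fix}, let $G$ be the graph of $\Phi$, and let $O\supset\Fix\Phi$ be open in $Z$.

\emph{Distance to the graph.} For an open balanced neighbourhood $V$ of $0$, put $G_V=(G+V\times V)\cap(Z\times Z)$. There is $V_0$ such that $(z,z)\in G_{V_0}$ implies $z\in O$. Given $V_n$, there is $V_{n+1}$ such that $V_{n+1}+V_{n+1}\subset V_n$ and
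\[
(z,y),(z,y')\in G_{V_{n+1}}\ \Longrightarrow\ \{z\}\times[y,y']\subset G_{V_n}.
\]
If either claim failed, we could take a cluster point of counterexamples, in $Z$ or in $Z^3\times[0,1]$, as the neighbourhood shrinks. Since $G$ is closed, this would contradict $\Fix\Phi\subset O$ or the convexity of the values of $\Phi$.

The usual metrization construction \cite[proof of I.6.1]{sch} gives a continuous subadditive function $\|\cdot\|:E\to[0,\infty)$ with $\|0\|=0$ and $\|\alpha x\|\le\|x\|$ for $|\alpha|\le1$, whose balls about $0$ generate the same filter as the $V_n$. From now on, distances in $Z$ refer to $\|\cdot\|$. Put
\[
\rho(z,y)=\inf\{\|z-z'\|+\|y-y'\|:(z',y')\in G\}.
\]
By the choice of the $V_n$, there are positive numbers $\eps_n\downarrow0$ such that
\begin{gather}
\rho(z,z)<\eps_0\ \Longrightarrow\ z\in O,\label{inO}\\
\rho(z,y),\rho(z,y')<\eps_{n+1}\ \Longrightarrow\ \rho(z,\cdot)<\eps_n\text{ on }[y,y'].\label{seg}
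\end{gather}
In particular, the zero set of $\rho(z,\cdot)$ is convex.

\emph{Polytopes of choices.} Choose $a(w)\in\Phi(w)\cap Q(w)$ as before. For $t\in Z$, the compact set $Z_t=\{w\in Z:\|w-t\|=0\}$ is covered by finitely many sets $Q^{-1}(a(w))$ with $w\in Z_t$. Let $S_t$ be the convex hull of these points $a(w)$. Then $\rho(t,\cdot)=0$ on $S_t$. The closed balls about $t$ decrease to $Z_t$, so compactness gives $r_t\in\{1,\frac12,\frac13,\dots\}$ with
\begin{equation}\label{meet}
\|z-t\|\le r_t\ \Longrightarrow\ Q(z)\cap S_t\ne\emptyset.
\end{equation}

Let $\Lambda$ be the set of finitely supported probability vectors $\lambda=(\lambda_t)_{t\in Z}$. Write $[t]$ for the unit mass at $t$, and $\Delta_H=\co\{[t]:t\in H\}$ for finite $H\subset Z$. Put
\[
S_\lambda=\sum_t\lambda_tS_t\subset Z,\qquad R(z,\lambda)=\max_{y\in S_\lambda}\rho(z,y),
\]
and let $d(\lambda,\lambda')$ be the Hausdorff distance between $S_\lambda$ and $S_{\lambda'}$. As the $S_t$ are convex,
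\[
S_{\alpha\lambda+(1-\alpha)\lambda'}=\alpha S_\lambda+(1-\alpha)S_{\lambda'}\qquad(0\le\alpha\le1).
\]
Comparing $\frac12S_\lambda+\frac12S_{\lambda'}$ with $\frac12S_\lambda+\frac12S_\lambda=S_\lambda$ gives the midpoint inequality of Lemma \ref{fill}. Moreover, $d$ is totally bounded because $Z$ is, and it is continuous on each $\Delta_H$ because the $S_t$ are polytopes. So Lemma \ref{fill} applies to $(\Lambda,d)$.

The function $R$ is $1$-Lipschitz in each variable, and $R(z,[t])\le\|z-t\|$. For a finite set $J$ of positive integers, applying \eqref{seg} repeatedly, from the largest index down, gives
\begin{equation}\label{hull}
R(z,\lambda^j)<\eps_{n+j}\ \ (j\in J)\ \Longrightarrow\
R(z,\cdot)<\eps_n\text{ on }\co\{\lambda^j:j\in J\}.
\end{equation}

\begin{lemma}\label{local}
For every nonempty $Y\subset Z$ and every $\eps>0$ there are a finite set $H\subset Y$ and $\delta>0$ with the following property. Let $\T$ be a finite simplicial complex whose vertices are points of $Z$ at distance less than $\delta$ from $Y$, adjacent vertices being less than $\delta$ apart. Then there is a chain map $\mu$ from $\Ch(\T)$ to the chains in $\Delta_H$ such that $R(v,\lambda)<\eps$ whenever $v$ is a vertex of $\sigma\in\T$ and $\lambda\in\spt\mu(\sigma)$.
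\end{lemma}

\begin{proof}
Fix $n$ with $\eta:=\eps_n\le\eps/4$. Partition $Z$ into sets $B_1,\dots,B_p$ of diameter less than $\eta$. Take $m$ from Lemma \ref{fill} for $\theta=\eta/p$, put $\delta=\eps_{n+m+1}/3$, and let $H$ be a finite $\delta$-net in $Y$.

For each vertex $v$ choose $t(v)\in H$ with $\|v-t(v)\|<2\delta$. On the $m$-skeleton of $\T$, let $\mu$ be induced by the simplicial map $v\mapsto[t(v)]$. For vertices $v,v'$ of one simplex we have $R(v,[t(v')])<3\delta$. So \eqref{hull} gives
\begin{equation}\label{low}
R(v,\cdot)<\eta\text{ on }\spt\mu(\sigma)\qquad(v\text{ a vertex of }\sigma,\ \dim\sigma\le m).
\end{equation}

For $J\subset\{1,\dots,p\}$, let $\T_J$ consist of the simplices with all vertices in $\bigcup_{j\in J}B_j$. Let $K_J$ be the union of the sets $\spt\mu(\sigma)$ with $\sigma\in\T_J$ and $\dim\sigma\le m$. By induction on $|J|$, we extend $\mu$ to $\T_J$ so that its values there are supported within $|J|\theta$ of $K_J$.

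For $J\neq\emptyset$, the map is already defined on the union $\mathcal L$ of the $m$-skeleton of $\T_J$ and the complexes $\T_{J'}$ with $J'\subsetneq J$. Its values on $\mathcal L$ are supported within $(|J|-1)\theta$ of $K_J$. The vertices of each remaining simplex meet exactly the $B_j$ with $j\in J$, so different steps do not conflict.

Since we work over a field, $\Ch(\T_J)/\Ch(\mathcal L)$ has a homogeneous basis made of cycles $e_\alpha$ representing its homology and of pairs $b_\beta,\partial b_\beta$. All have dimension greater than $m$. Lift $e_\alpha$ and $b_\beta$ to $\Ch(\T_J)$. Then the chains $e_\alpha,b_\beta,\partial b_\beta$ form a basis of a complement of $\Ch(\mathcal L)$, and $\partial e_\alpha\in\Ch(\mathcal L)$. Put $\mu(b_\beta)=\mu(\partial b_\beta)=0$. Let $\mu(e_\alpha)$ be the filling given by Lemma \ref{fill} for the cycle $\mu(\partial e_\alpha)$, whose dimension is at least $m$. This extends $\mu$ as a chain map with the required supports.

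Now let $v$ be a vertex of $\sigma$, let $\lambda\in\spt\mu(\sigma)$, and let $J$ index the sets $B_j$ containing a vertex of $\sigma$. There are $\sigma'\in\T_J$ of dimension at most $m$ and $\lambda'\in\spt\mu(\sigma')$ with $d(\lambda,\lambda')\le p\theta=\eta$. A vertex $v'$ of $\sigma'$ shares some $B_j$ with a vertex of $\sigma$, so $\|v-v'\|<\eta+\delta<2\eta$. By \eqref{low},
\[
R(v,\lambda)\le R(v',\lambda')+\|v-v'\|+d(\lambda,\lambda')<4\eta\le\eps.\qedhere
\]
\end{proof}

It remains to join these maps with rapidly decreasing errors, a device familiar from Haver's work on absolute neighbourhood retracts \cite{hav}.

\begin{proof}[Proof of Theorem \ref{fix} for arbitrary $E$]
Partition $Z$ into at most countably many nonempty sets $Y_1,Y_2,\dots$ such that $r_t$ has a constant value $s_k$ on $Y_k$, and $Y_k$ has diameter at most $s_k/2$. Lemma \ref{local}, applied to $Y_k$ and $\eps_k/2$, gives $H_k$ and $\delta_k$. We may assume that $\delta_k\le\min(s_k/4,\eps_k/2)$. By compactness, there is $N$ such that the open $\delta_k$-neighbourhoods of the $Y_k$ with $k\le N$ cover $Z$. Put
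\[
H=H_1\cup\dots\cup H_N,\qquad \Pi=\co\bigcup_{t\in H}S_t\subset Z.
\]

Take a triangulation $\T$ of the polytope $\Pi$ whose simplices have diameter less than $\min_{k\le N}\delta_k$. If $\T$ is fine enough, then \eqref{meet} and Lebesgue's covering lemma allow us to choose $y_{v,t}\in S_t$, for all vertices $v$ and all $t\in H$, so that
\begin{equation}\label{star}
\|v-t\|\le r_t\ \Longrightarrow\ y_{v,t}\in Q(z)\text{ for all $z$ in the closed star of }v.
\end{equation}
With $x_v$ denoting the barycentric coordinates of $x$ in $\T$, define the continuous map
\[
h:\Pi\times\Delta_H\to\Pi,\qquad h(x,\lambda)=\sum_{v,t}x_v\lambda_t\,y_{v,t}\in S_\lambda.
\]

Give each vertex $v$ a colour $k\le N$ such that its distance from $Y_k$ is less than $\delta_k$. Lemma \ref{local} gives a chain map $\mu_k$ on the subcomplex spanned by the vertices of colour $k$. For $\tau\in\T$, let $\tau_k$ be its face of colour $k$, and set
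\[
\mu(\tau)=\mu_1(\tau_1)*\dots*\mu_N(\tau_N),
\]
omitting the colours absent from $\tau$. The $\Delta_{H_k}$ are disjoint faces of $\Delta_H$, so the join is defined, and $\mu$ is a chain map by the Leibniz rule. If $\lambda\in\spt\mu(\tau)$ and $z$ lies in a simplex containing $\tau$, then
\begin{equation}\label{control}
R(z,\lambda)<\eps_0,\qquad\text{and}\qquad\|z-t\|\le r_t\ \text{ whenever }\lambda_t>0.
\end{equation}
Indeed, $\lambda$ is a convex combination of points $\lambda^k\in\spt\mu_k(\tau_k)$, one for each colour of $\tau$. These satisfy $R(z,\lambda^k)<\eps_k/2+\delta_k\le\eps_k$, so \eqref{hull} gives the first claim. For the same colours, $z$ is within $2\delta_k\le s_k/2$ of $Y_k$, which gives the second.

Order the vertices of $\T$. The Alexander--Whitney formula
\[
\nu[v_0,\dots,v_q]=\sum_{j=0}^q[v_0,\dots,v_j]\times\mu[v_j,\dots,v_q]
\]
defines a chain map from $\Ch(\T)$ to the chains in $\Pi\times\Delta_H$. Triangulate this product so that all values of $\nu$ are simplicial and $h$ has a simplicial approximation $h'$. By Hopf's formula, some $\sigma\in\T$ occurs in $h'\nu(\sigma)$. Hence $h'$ sends some $(x,\lambda)\in\spt\nu(\sigma)$ to the barycentre of $\sigma$. It follows that $z=h(x,\lambda)$ lies in a simplex containing $\sigma$. By the formula for $\nu$, we also have $x\in\sigma$ and $\lambda\in\spt\mu(\tau)$ for a face $\tau$ of $\sigma$.

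Since $z\in S_\lambda$, \eqref{control} gives $\rho(z,z)\le R(z,\lambda)<\eps_0$, and so $z\in O$ by \eqref{inO}. If $x_v\lambda_t>0$, then $v$ is a vertex of $\sigma$. Thus $\|v-t\|\le r_t$ by \eqref{control} applied at $v$, and $y_{v,t}\in Q(z)$ by \eqref{star}. The definition of $h$ now shows that $z\in\co Q(z)$.
\end{proof}

\begin{remark}
The deductions of Theorems \ref{main} and \ref{sys} from Theorem \ref{fix} did not use local convexity. Both therefore hold in arbitrary topological vector spaces, and \cite[Theorem 5]{pat} is proved in the generality in which it was stated.
\end{remark}

\end{document}
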